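\documentclass[oneside,a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Optimal financing levels and dividend thresholds in a regime-switching jump diffusion model with concave drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a firm that pays dividends at a restricted rate and keeps its surplus nonnegative through costly capital injections. The surplus is a regime-switching diffusion with surplus-dependent coefficients and arbitrary integrable Markov additive jumps. The volatility may vanish, and the slope of the drift may exceed the discount rate. We prove that, when the drift is concave, two levels in each regime describe an optimal strategy: the firm injects just enough capital to stay at or above the lower level, and pays at the maximal rate above the upper one. The lower level can be strictly positive. We bound it explicitly, and we show that the usual slope condition is exactly what makes it zero irrespective of the other regimes. We also show that concavity cannot be weakened: every non-concave Lipschitz drift occurs in a two-regime model in which no two-level strategy is optimal.
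\end{abstract}

\section{Introduction}
Dividend problems in which the shareholders can refinance the firm have a long history. \cite{Shreve1984} treats unrestricted withdrawals from a general diffusion reflected at the origin. \cite{SethiTaksar2002} considers a firm with concave expected earnings, again with one regime and unrestricted dividends, and obtains a policy with two thresholds, the lower of which triggers the issue of equity. For Brownian models whose parameters follow a Markov chain, \cite{JiangPistorius2012} solves the dividend problem by writing the value function as the fixed point of a one-regime problem.

Our starting point is \cite{ZhuYang2016}. In that paper the drift $\mu(x,i)$ and the volatility $\sigma(x,i)$ depend on the surplus $x$ and the regime $i$, the dividend rate is bounded by a constant, and ruin must be prevented. Its main theorem says that capital should be injected only at zero, and that dividends should be paid at the full rate above a regime-dependent threshold. The coefficients are assumed Lipschitz and differentiable, with $\sigma>0$, $\mu(\cdot,i)$ concave and $\mu(0,i)\ge0$. Two more hypotheses are imposed. Condition 1 there asks that a family of differential equations have bounded solutions. Condition 2 is the slope condition
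\begin{equation}\label{slope}
\mu'(x,i)\le\delta_i\quad\mbox{for all $x\ge0$ and all $i$},
\end{equation}
where $\delta_i$ is the discount rate in regime $i$.

The same conclusion has since been reached in other models. \cite{NobaPerezYu2020} proves it for spectrally negative Markov additive processes, and \cite{Noba2023} for a class of L\'evy processes with two-sided jumps. Unrestricted or periodic dividends for more general Markov additive processes are studied in \cite{Mata2023} and \cite{Noba2026}. In these four works the coefficients do not depend on the surplus. \cite{Guerin2026} allows surplus-dependent coefficients and a concave bound on the dividend rate, with one regime, no jumps, a volatility bounded away from zero and the strict form of \eqref{slope}.

All of these models satisfy \eqref{slope}, which says that an extra unit of surplus never earns more than the shareholders require. This excludes a firm with good investment opportunities while it is small. It also excludes a logistic population whose intrinsic growth rate exceeds the discount rate. For logistic populations, harvesting and seeding policies with two thresholds are found numerically in \cite{HeningTran2020}. A second reason to raise capital early is that it may cost more later; see \cite{Bolton2013} and \cite{XuXuZhang2026}.

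This paper solves the problem without \eqref{slope} and determines the role of each shape condition.
\begin{enumerate}
\item For a concave drift there are levels $0\le a_i\le b_i<\infty$ such that it is optimal to reflect the surplus at $a_i$ and to pay at the maximal rate above $b_i$ (Theorem \ref{main}). Conditions 1 and 2, differentiability, the sign of $\mu(0,i)$ and the strict positivity of $\sigma$ are all dispensed with. The model also admits two-sided jumps, regime-dependent costs and a concave bound on the dividend rate. An explicit bound on $a_i$ gives back the optimal strategies of \cite{ZhuYang2016}, of \cite{NobaPerezYu2020}, and of the bail-out problem in \cite{Guerin2026}.
\item If the volatility is positive and the jumps have finite activity, the value function is twice continuously differentiable, the optimal strategy is unique, and we give a necessary and sufficient condition for $a_i=0$ (Theorem \ref{regular}).
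\item Both shape conditions are sharp (Theorem \ref{sharp}). Any concave Lipschitz drift that violates \eqref{slope} leads to $a_i>0$ once a suitable Brownian regime is added. Any non-concave Lipschitz drift leads in the same way to the failure of all two-level strategies, even under \eqref{slope}.
\end{enumerate}

Several ideas in the proofs are borrowed. The fixed point over the regimes is that of \cite{JiangPistorius2012}, used also in \cite{ZhuYang2016}. Our concavity argument compares three points of equal slope. It is a one-dimensional form of the envelope method of \cite{Alvarez1997}, a method that \cite{Guerin2026} applies to dividends. The stability estimate for controlled paths adapts the monotonicity argument of \cite{Tanaka1979}. We combine these with a backward shooting argument that locates the financing level, and with bounds that persist when the volatility degenerates.

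Section 2 describes the model. Section 3 treats an auxiliary problem with positive volatility and finitely many jumps in bounded time. The optimality and sharpness results are in Section 4, and Section 5 concludes. The Appendix contains the proofs.

\section{Problem Formulation}\label{sec2}
Let $(\Omega,\mathcal F,\{\mathcal F_t\},\pr)$ satisfy the usual conditions and carry an $\{\mathcal F_t\}$-Brownian motion $W$ and a Markov additive process $(J,\xi)$. The environment $\xi$ is a Markov chain on a finite set $\cS$ with intensity matrix $(q_{ij})$. While $\xi=i$, events at which $J$ jumps by $z$ and the regime becomes $j$ (possibly $j=i$) arrive with $\{\mathcal F_t\}$-intensity $\nu_{ij}(\dif z)$. We assume
\[
\nu_{ii}(\{0\})=0,\qquad \nu_{ij}(\mathbb R)=q_{ij}\ \ (j\ne i),\qquad \int(|z|\wedge z^2)\,\nu_{ij}(\dif z)<\infty .
\]
The process $J$ is the compensated sum of its jumps, with $J_0=0$. Compensation costs no generality, because the mean can be put into the drift. The diffusion case $J=0$ arises when $\nu_{ii}=0$ and the other $\nu_{ij}$ are concentrated at $0$.

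A strategy $\pi=(C,l)$ consists of cumulative injections $C$ and a dividend rate $l$. Here $C$ is adapted, c\`adl\`ag and nondecreasing with $C_{0-}=0$, and $l$ is progressively measurable. We write $D_t=\int_0^tl_s\dif s$, and identify strategies that have the same $C$ and $D$. From the initial state $(x,i)$, $x\ge0$, the surplus evolves as
\begin{equation}\label{sde}
X_t=x+\int_0^t\big(\mu(X_s,\xi_s)-l_s\big)\dif s+\int_0^t\sigma(X_s,\xi_s)\dif W_s+J_t+C_t .
\end{equation}
The initial state is suppressed in the symbol $\E$. Let $\delta_i>0$, $\underline\delta=\min_i\delta_i$ and $\Lambda_t=\int_0^t\delta_{\xi_s}\dif s$. We call $\pi$ \emph{admissible}, and write $\pi\in\Pi$, if \eqref{sde} has a nonnegative solution, $0\le l_t\le\bar l(X_t,\xi_t)$, and $\E\int_{[0,\infty)}e^{-\Lambda_t}\dif C_t<\infty$.

In regime $i$ the shareholders receive $\alpha_i$ for each unit paid out and spend $\beta_i$ for each unit injected, where $0<\alpha_i\le\beta_i$. The gain, the return function and the value function are
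\begin{gather*}
G_t^\pi=\int_0^te^{-\Lambda_s}\alpha_{\xi_s}l_s\dif s-\int_{[0,t]}e^{-\Lambda_s}\beta_{\xi_s}\dif C_s,\\
R_\pi(x,i)=\E[G^\pi_\infty],\qquad V(x,i)=\sup_{\pi\in\Pi}R_\pi(x,i).
\end{gather*}
The problem of \cite{ZhuYang2016} has $J=0$, a constant $\bar l$, $\alpha_i=1/(1+d)$ and $\beta_i=1/(1-c)$. In that problem our integrability requirement only discards strategies with return $-\infty$.

Primes denote derivatives in $x$, taken from the right in the case of a concave $\mu$. The following assumptions are in force for every $i\in\cS$.

\medskip
\noindent{\bf Assumption A}: $\sigma(\cdot,i)$ is nonnegative and Lipschitz. The bound $\bar l(\cdot,i)$ is nonnegative, concave and Lipschitz on $[0,\infty)$, and hence nondecreasing.

\noindent{\bf Assumption B}: $\mu(\cdot,i)$ is concave, and Lipschitz on bounded subsets of $[0,\infty)$.

\noindent{\bf Assumption C}: If $\bar l$ is unbounded, then $\alpha_i$ does not depend on $i$ and $\lim_{x\to\infty}\mu'(x,i)<\delta_i$.
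\medskip

Assumption C is empty when $\bar l$ is bounded. It provides constants $\theta\in[0,\min_i\alpha_i)$ and $K_0\ge0$ such that
\begin{equation}\label{theta}
\theta\big(\mu(x,i)-\delta_ix\big)+(\alpha_i-\theta)\,\bar l(x,i)\le K_0,\qquad x\ge0,\ i\in\cS .
\end{equation}
For bounded $\bar l$ we take $\theta=0$. Otherwise $\mu(x,i)-\delta_ix\le K-\gamma x$ for some $K,\gamma>0$, while $\bar l$ grows at most linearly, and we take $\theta$ close to the common value of the $\alpha_i$.

The financing level will be bounded in terms of
\begin{equation}\label{kappa}
\kappa_i(x)=\beta_i\big(\mu'(x,i)-\delta_i\big)+\sum_{j\in\cS}q_{ij}\beta_j,\qquad
\bar a_i=\inf\{x\ge0:\kappa_i(x)\le0\},
\end{equation}
where $\inf\emptyset=\infty$. The first term of $\kappa_i$ is the excess return on a unit of capital, and the second is the expected rate of change of its price.

To show that concavity is needed, we shall once replace Assumption B by the following.

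\medskip
\noindent{\bf Assumption B$'$}: $\mu(\cdot,i)$ is Lipschitz, $\kappa_i\le0$ almost everywhere, and $\bar l$ is bounded.

\begin{Lemma}\label{moments}
Under Assumption B or B$'$, every $\pi\in\Pi$ satisfies $\E\sup_{t\le T}X_t<\infty$ for all $T$, $\E\int_0^\infty e^{-\Lambda_t}l_t\dif t<\infty$, and $\liminf_{T\to\infty}\theta\,\E[e^{-\Lambda_T}X_T]=0$.
\end{Lemma}
In particular $\sup_t|G^\pi_t|$ is integrable, and $R_\pi$ is finite.

\section{An Auxiliary Problem}\label{sec3}
We begin with a class of models in which the Hamilton-Jacobi-Bellman (HJB) equation has a classical solution.

\begin{Definition}
(i) A model is \emph{regular} if $\sigma>0$ on $[0,\infty)\times\cS$ and all the $\nu_{ij}$ are finite. (ii) For $n=1,2,\dots$, \emph{model $n$} is obtained by replacing $\sigma$ with $\sigma_n=\sigma+1/n$ and $J$ with $J^n$. Here $J^n$ is the compensated sum of those jumps of $J$ that exceed $1/n$ in absolute value or coincide with a change of regime. The filtration is unchanged. The original model is called model $\infty$.
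\end{Definition}

Model $n$ is regular for $n<\infty$. Put $\varepsilon_n=n^{-2}+\max_i\int_{|z|\le1/n}z^2\nu_{ii}(\dif z)$ and $\varepsilon_\infty=0$. Then $\varepsilon_n\to0$, and $J-J^n$ is a square integrable martingale with $\E[(J_t-J^n_t)^2]\le\varepsilon_nt$.

The value function, and every candidate $v$ for it, is extended to negative arguments by $v(x,i)=v(0,i)+\beta_ix$. Define, for $x\ge0$,
\begin{align*}
\cL v(x,i)={}&\tfrac12\sigma^2(x,i)v''(x,i)+\mu(x,i)v'(x,i)-\delta_iv(x,i)\\
&+\sum_j\int\big[v(x+z,j)-v(x,i)-zv'(x,i)\big]\nu_{ij}(\dif z),\\
\cH v(x,i)={}&\cL v(x,i)+\bar l(x,i)\big(\alpha_i-v'(x,i)\big)^+ .
\end{align*}
Derivatives at the ends of an interval are one-sided. The HJB equation is
\begin{equation}\label{hjb}
\max\{\cH v(x,i),\ v'(x,i)-\beta_i\}=0\quad(x\ge0),\qquad v'(0,i)=\beta_i .
\end{equation}
We solve it by freezing the nonlocal term and truncating the half-line. This leads to the following scalar problem with a free boundary $a$.

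\begin{Lemma}\label{ode}
Let $r,\beta,N>0$, and let $\sigma$ be positive and continuous on $[0,N]$. Let $h(x,p)$ be continuous on $[0,N]\times\mathbb R$ and Lipschitz in $p$ uniformly in $x$, with $h(\cdot,0)$ nondecreasing. Suppose that either
\begin{itemize}
\item[(I)] $h(\cdot,p)$ is concave for each $p\in[0,\beta]$, or
\item[(II)] $h(x,\beta)-r\beta x$ is nonincreasing in $x$.
\end{itemize}
(i) There are $a\in[0,N)$ and $v\in C^2[0,N]$ such that
\begin{gather}
0\le v'\le\beta,\qquad v'=\beta\mbox{ on }[0,a],\qquad v'(N)=0,\label{fb1}\\
\tfrac12\sigma^2v''+h(x,v')-rv\le0\mbox{ on $[0,N]$, with equality on $[a,N]$}.\label{fb2}
\end{gather}
In case (I) $v$ is concave, and in case (II) $a=0$.

\noindent(ii) If $v_1$ and $v_2$ satisfy \eqref{fb1}--\eqref{fb2} for functions $h_1$ and $h_2$, each with its own $a$, then $\sup|v_1-v_2|\le r^{-1}\sup|h_1-h_2|$.
\end{Lemma}

\begin{Theorem}\label{exist}
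In a regular model, \eqref{hjb} has a solution $v$ such that each $v(\cdot,i)$ is nondecreasing, concave and in $C^2[0,\infty)$, and
\begin{equation}\label{bounds}
-M\le v(x,i)\le\theta x+M,\qquad x\ge0,
\end{equation}
for a constant $M$. One constant $M$ serves for all the models $n<\infty$. Under Assumption B$'$ in place of B the same holds, except that $v$ need not be concave, and then $\cH v=0$ everywhere.
\end{Theorem}

For the concave solution we define
\begin{equation}\label{levels}
a_i=\max\{x\ge0:v'(x,i)=\beta_i\},\qquad b_i=\max\{x\ge0:v'(x,i)=\alpha_i\}.
\end{equation}

\begin{Lemma}\label{shape}
In a regular model satisfying Assumption B:
\begin{itemize}
\item[(i)] $0\le a_i\le b_i\le 2M/(\alpha_i-\theta)$ and $a_i\le\bar a_i$;
\item[(ii)] $\cH v(\cdot,i)<0$ on $[0,a_i)$ and $\cH v(\cdot,i)=0$ on $[a_i,\infty)$;
\item[(iii)] $v'(\cdot,i)>\alpha_i$ on $[a_i,b_i)$ and $v'(\cdot,i)<\alpha_i$ on $(b_i,\infty)$.
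\end{itemize}
\end{Lemma}

The loss of a strategy relative to $v$ is measured by
\begin{align}
A^\pi_t={}&\int_0^te^{-\Lambda_s}\Big\{-\cH v+\big[\bar l\,(\alpha_{\xi_s}-v')^+-l_s(\alpha_{\xi_s}-v')\big]\Big\}\dif s
+\int_0^te^{-\Lambda_s}(\beta_{\xi_s}-v')\dif C^c_s\nonumber\\
&+\sum_{0\le s\le t}e^{-\Lambda_s}\int_{X_s-\Delta C_s}^{X_s}\big(\beta_{\xi_s}-v'(y,\xi_s)\big)\dif y .\label{loss}
\end{align}
Here $C^c$ is the continuous part of $C$, and omitted arguments are $(X_s,\xi_s)$. The quantity $-\cH v$, the square bracket and the last two integrands are all nonnegative.

\begin{Lemma}\label{ito}
Let $v$ be as in Theorem \ref{exist}, under Assumption B or B$'$, and let $\tau$ be a bounded stopping time. Suppose that \eqref{sde}, $X\ge0$ and $0\le l\le\bar l(X,\xi)$ hold on $[0,\tau]$, and that $\E[C_\tau+\sup_{t\le\tau}X_t]<\infty$. Then
\begin{equation}\label{id1}
v(x,i)=\E\big[G^\pi_\tau+e^{-\Lambda_\tau}v(X_\tau,\xi_\tau)+A^\pi_\tau\big].
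\end{equation}
For every $\pi\in\Pi$,
\begin{equation}\label{id2}
v(x,i)=R_\pi(x,i)+\E[A^\pi_\infty].
\end{equation}
\end{Lemma}

\section{The Optimality Results}\label{sec4}
We return to the general model. If the volatility vanishes, the surplus can rest at the dividend threshold, and the rate paid there cannot be prescribed in advance. The next definition leaves that rate free.

\begin{Definition}
Let $a=(a_i)$ and $b=(b_i)$ satisfy $0\le a_i\le b_i<\infty$, and let $\eta\ge0$. An admissible strategy is \emph{of type $(a,b,\eta)$} if, almost surely,
\begin{equation}\label{refl}
X_t\ge a_{\xi_t}\mbox{ for all }t\ge0,\qquad\int_{[0,\infty)}I\{X_t>a_{\xi_t}\}\dif C_t=0,
\end{equation}
and, for almost every $t$, $l_t=0$ when $X_t<b_{\xi_t}$ and $l_t=\bar l(X_t,\xi_t)$ when $X_t>b_{\xi_t}+\eta$. Type $(a,b)$ means type $(a,b,0)$.
\end{Definition}

Thus a lump sum is injected whenever a jump or a change of regime leaves the surplus below the current financing level. The next three statements construct strategies of type $(a,b)$. They hold under Assumption B or B$'$, and $|\cdot|$ denotes the maximum norm.

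\begin{Lemma}\label{stab}
Let all levels lie in a fixed interval $[0,B]$.

\noindent(i) Let the functions $u(\cdot,i):[0,\infty)\to[0,1]$ be locally Lipschitz. A regular model has an admissible strategy satisfying \eqref{refl} and $l_t=u(X_t,\xi_t)\bar l(X_t,\xi_t)$. In the models $n<\infty$, the quantity $\E\int_{[0,\infty)}e^{-\Lambda_t}\dif C_t$ is bounded uniformly in $n$, $u$ and $a$.

\noindent(ii) Let $n,\hat n\le\infty$ and $\eta,\hat\eta\le1$. Consider strategies of type $(a,b,\eta)$ in model $n$ and of type $(\hat a,\hat b,\hat\eta)$ in model $\hat n$, with the same initial state. Then
\[
\E\sup_{t\le T}|X_t-\hat X_t|^2\le K_T\Big(|a-\hat a|\,\E[C_T+\hat C_T]+|b-\hat b|+\eta+\hat\eta+\varepsilon_n+\varepsilon_{\hat n}\Big),
\]
where $K_T$ depends only on $T$, $B$ and the original model.
\end{Lemma}

For $\eta>0$, let $\pi_n(a,b,\eta)$ be the strategy given by (i) in model $n$ for $u(x,i)=\min\{1,(x-b_i)^+/\eta\}$. It is of type $(a,b,\eta)$.

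\begin{Lemma}\label{limit}
Suppose that $\eta_n>0$ and $(a^n,b^n,\eta_n)\to(a,b,0)$ along a sequence of indices $n\to\infty$. Let $X^n$ be the surplus under $\pi_n=\pi_n(a^n,b^n,\eta_n)$. Then the original model has a strategy $\pi$ of type $(a,b)$ such that, for every $T$,
\[
\E\sup_{t\le T}|X^n_t-X_t|^2\to0\qquad\mbox{and}\qquad\liminf_n\E[G_T^{\pi_n}]\le\E[G_T^\pi].
\]
\end{Lemma}

\begin{Corollary}\label{piab}
For each $(a,b)$ and each initial state there is exactly one strategy $\pi^{a,b}$ of type $(a,b)$ for which $\dif C$ and $\dif D$ are mutually singular. No strategy of type $(a,b)$ has a larger return. If $\sigma(b_i,i)>0$ for all $i$, then $\pi^{a,b}$ is the only strategy of this type, and its dividend rate is $\bar l(X_t,\xi_t)I\{X_t\ge b_{\xi_t}\}$.
\end{Corollary}

Mutual singularity means that the firm never raises and pays out money simultaneously. We can now state the main result.

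\begin{Theorem}\label{main}
Suppose Assumptions A, B and C hold. There are levels $0\le a_i\le b_i<\infty$, with $a_i\le\bar a_i$, such that
\[
V(x,i)=R_{\pi^{a,b}}(x,i)\qquad\mbox{for all $x\ge0$ and $i\in\cS$}.
\]
Each $V(\cdot,i)$ is nondecreasing and concave. The level $a_i$ maximizes $V(x,i)-\beta_ix$, and $b_i$ maximizes $V(x,i)-\alpha_ix$.
\end{Theorem}

\begin{Remark}\rm
Suppose that $\beta_i$ does not depend on $i$. By \eqref{kappa}, $a_i=0$ in each regime with $\mu'(0,i)\le\delta_i$, whatever happens in the other regimes. Under \eqref{slope} the strategy $\pi^{0,b}$ is therefore optimal, which is the conclusion of the earlier works named in the Introduction. For the logistic model $\mu(x,i)=m_ix-k_ix^2$, $\sigma(x,i)=s_ix$, with $k_i>0$ and $s_i\ge0$, the theorem gives $a_i\le(m_i-\delta_i)^+/(2k_i)$.
\end{Remark}

More can be said in a regular model, and in particular in the diffusion model of \cite{ZhuYang2016}.

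\begin{Theorem}\label{regular}
Suppose Assumptions A, B and C hold and the model is regular.

\noindent(i) $V$ equals the $C^2$ solution $v$ of Theorem \ref{exist}. With the levels \eqref{levels}, $\pi^{a,b}$ is the only optimal strategy from each initial state.

\noindent(ii) $a_i=0$ if and only if
\begin{equation}\label{crit}
\beta_i\mu(0,i)-\delta_iV(0,i)+\sum_j\int\big[V(z,j)-V(0,i)-\beta_iz\big]\nu_{ij}(\dif z)\ge0 .
\end{equation}
For $J=0$ this reads $\delta_iV(0,i)-\sum_jq_{ij}V(0,j)\le\beta_i\mu(0,i)$.
\end{Theorem}

\begin{Remark}\rm
Take one regime, $J=0$, $\mu(x)=mx$ with $m>0$, and constants $\sigma,\bar l>0$. By \eqref{crit}, $a>0$ exactly when $V(0)>0$. Start from $0$ and use $\pi^{y,y}$ with $y=\bar l/m$. After the initial injection, $Z=X-y$ satisfies $\dif Z=mZ\dif t+\sigma\dif W+\dif C$. It\^o's formula for $\exp(-\delta t-\sqrt{2\delta}Z_t/\sigma)$ gives $\E\int_{(0,\infty)}e^{-\delta t}\dif C_t\le\sigma/\sqrt{2\delta}$. Hence injecting only at zero is strictly suboptimal whenever
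\[
\bar l\Big(\frac\alpha\delta-\frac\beta m\Big)>\frac{\beta\sigma}{\sqrt{2\delta}} .
\]
\end{Remark}

We turn to sharpness. Fix a Lipschitz function $\mu_1$, a positive Lipschitz function $\sigma_1$, and constants $\delta,\bar l,\beta>0$. For constants $q,\sigma_2>0$ and $\alpha\in(0,\beta]$, consider the model with $\cS=\{1,2\}$, $J=0$, $q_{12}=q_{21}=q$ and
\[
\mu(x,1)=\mu_1(x),\quad\sigma(x,1)=\sigma_1(x),\qquad\mu(x,2)=0,\quad\sigma(x,2)=\sigma_2 .
\]
The parameters $\delta,\bar l,\alpha,\beta$ are common to the two regimes.

\begin{Theorem}\label{sharp}
(i) If $\mu_1$ is concave and $\mu_1'(0)>\delta$, there are $q$ and $\sigma_2$ such that, for every $\alpha$, the unique optimal strategy has $a_1>0$.

\noindent(ii) If $\mu_1'\le\delta$ almost everywhere and $\mu_1$ is not concave, there are $q$, $\sigma_2$ and $\alpha<\beta$ such that no pair $(a,b)$ makes $\pi^{a,b}$ optimal from all initial states.
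\end{Theorem}

Every Lipschitz $\mu_1$ has $\mu_1'\le\delta$ for large $\delta$. Theorems \ref{main} and \ref{sharp} therefore give a characterization: \emph{a Lipschitz drift $\mu_1$ admits an optimal two-level strategy in all of these two-regime models if and only if it is concave.}

\section{Conclusion}
Concavity of the drift is the property behind threshold strategies in the regime-switching problem with compulsory refinancing and restricted dividend rates. It is sufficient in the presence of jumps and degenerate volatility, and it cannot be replaced by a weaker condition on the individual drifts. The slope condition has a narrower role: it keeps the financing level at zero. Without it the firm may do strictly better by raising capital while it is still solvent. The levels are characterized here through the value function, not by closed formulas. We have not considered the option of letting the firm fail, which \cite{Guerin2026} treats for one regime.

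\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{Theorem}{0}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}
\section*{APPENDIX}
We write $\bar\beta=\max_i\beta_i$, and $K$ denotes a constant that may change from line to line. Under Assumption B or B$'$ the drift is locally Lipschitz and
\begin{equation}\label{oneside}
(x-y)\big(\mu(x,i)-\mu(y,i)\big)\le K(x-y)^2,\qquad\mu(x,i)\le K(1+x).
\end{equation}

\subsection*{A.1\ \ Proofs for Sections \ref{sec2} and \ref{sec3}}

\pf{Lemma \ref{moments}}
Let $\rho_k=\inf\{t:X_t\ge k\}$ and $S_t=1+\sup_{s\le t\wedge\rho_k}X_s$. The variables $\sup_{t\le T}|J_t|$ and $C_{T\wedge\rho_k}$ are integrable, and hence so is $S_T$. By the Burkholder-Davis-Gundy inequality,
\[
\E\sup_{u\le t\wedge\rho_k}\Big|\int_0^u\sigma\,\dif W\Big|\le K\,\E\Big(S_t\int_0^tS_s\dif s\Big)^{1/2}\le\tfrac12\E S_t+K\int_0^t\E S_s\dif s .
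\]
Now \eqref{sde}, \eqref{oneside} and Gronwall's inequality give
\begin{equation}\label{mom}
\E\sup_{t\le T\wedge\rho_k}X_t\le K_T\big(1+x+\E C_{T\wedge\rho_k}\big).
\end{equation}
Letting $k\to\infty$ proves the first assertion, and shows that $\int\sigma\,\dif W$ is a martingale. The other assertions are trivial if $\bar l$ is bounded. Otherwise $\mu(x,i)-\delta_ix\le K-\gamma x$ with $\gamma>0$, so
\[
0\le\E[e^{-\Lambda_T}X_T]\le x+\E\int_0^Te^{-\Lambda_t}(K-\gamma X_t)\dif t+\E\int_{[0,T]}e^{-\Lambda_t}\dif C_t .
\]
Thus $\int_0^\infty\E[e^{-\Lambda_t}X_t]\dif t<\infty$, and both assertions follow.\done

\medskip
The next lemma describes when a solution can leave one of its tangent lines.

\begin{Lemma}\label{tangent}
Let $\sigma$, $h$ and $r$ be as in Lemma \ref{ode}. Suppose that $v\in C^2[y,N]$ solves $\frac12\sigma^2v''+h(x,v')=rv$, and that $v'\le p:=v'(y)$ on $[y,N]$. Put
\[
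\Gamma(x)=h(x,p)-r\big(v(y)+p(x-y)\big).
\]
If $\Gamma\le0$ on $[y,N]$, then $v'=p$ on $[y,N]$.
\end{Lemma}
{\bf Proof.} The function $w=p-v'$ is nonnegative, and
\[
\tfrac12\sigma^2w'=\Gamma(x)+h(x,v')-h(x,p)+r\int_y^xw\le K\Big(w+\int_y^xw\Big).
\]
So $\Phi=w+\int_y^xw$ satisfies $\Phi\ge0$, $\Phi'\le K\Phi$ and $\Phi(y)=0$. Hence $\Phi=0$.\done

\pf{Lemma \ref{ode}}
(i) For $y\in\mathbb R$, let $v_y$ solve $\frac12\sigma^2v''+h(x,v')=rv$ on $[0,N]$ with $v_y(N)=y$ and $v_y'(N)=0$. The equation is globally Lipschitz in $(v,v')$. So $v_y$ exists, and $S(y)=\max_{[0,N]}v_y'$ is continuous in $y$. We first observe:
\begin{equation}\label{noexc}
\mbox{there are no $x_1<x_2$ with $v_y'(x_1)=v_y'(x_2)=0$ and $v_y'<0$ on $(x_1,x_2)$.}
\end{equation}
Indeed, such points would have $v_y''(x_1)\le0\le v_y''(x_2)$. Then $rv_y(x_1)\le h(x_1,0)\le h(x_2,0)\le rv_y(x_2)$, although $v_y$ is strictly decreasing between them.

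If $ry>h(N,0)$, then $v_y''(N)>0$. By \eqref{noexc}, $v_y'<0$ on $[0,N)$, and so $S(y)=0$. Next let
\[
ry\le\min_{[0,N]\times[0,\beta]}h-\frac\beta N\max_{[0,N]}\sigma^2,
\]
and suppose that $S(y)\le\beta$. Since $v_y''(N)<0$, there is a largest interval $(x_1,N)$ on which $v_y'>0$. On it $v_y\le y$, and therefore $v_y''\le-2\beta/N$. This gives $v_y'(x_1)\ge2\beta(N-x_1)/N>0$. Hence $x_1=0$ and $v_y'(0)\ge2\beta$, a contradiction. So $S(y)>\beta$ for such $y$.

Choose $y$ with $S(y)=\beta$, and let $a<N$ be the largest point at which $v_y'=\beta$. Let $v=v_y$ on $[a,N]$, and continue $v$ with slope $\beta$ on $[0,a]$. If $a>0$, then $a$ is an interior maximum of $v_y'$, so $v_y''(a)=0$. Thus $v\in C^2[0,N]$. By \eqref{noexc} we have $v'\ge0$, and \eqref{fb1} holds.

Suppose $a>0$, and put $\Gamma(x)=h(x,\beta)-r(v(a)+\beta(x-a))$. On $[0,a]$ this is the left-hand side of \eqref{fb2}, and $\Gamma(a)=0$. Since $v'(N)\neq\beta$, Lemma \ref{tangent} gives a point $x>a$ with $\Gamma(x)>0$. In case (II) this is impossible, so $a=0$. In case (I) $\Gamma$ is concave, so $\Gamma<0$ on $[0,a)$. This proves \eqref{fb2}.

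It remains to prove concavity in case (I). Suppose that $v''(x_0)>0$ for some $x_0\in(a,N)$. Then $x_0$ is not an extremum of $v'$, so $p=v'(x_0)$ lies in $(0,\beta)$. As $v'(a)=\beta$ and $v'(N)=0$, there are nearest points $x_1<x_0<x_2$ at which $v'=p$. We have $v'<p$ on $(x_1,x_0)$ and $v'>p$ on $(x_0,x_2)$, and so $v''(x_1)\le0$ and $v''(x_2)\le0$. The equation gives, for $k=1,2$,
\[
h(x_k,p)-rpx_k\ge r\big(v(x_k)-px_k\big)>r\big(v(x_0)-px_0\big)>h(x_0,p)-rpx_0 .
\]
This contradicts the concavity of $h(\cdot,p)$.

(ii) Let $w=v_1-v_2$, and let $a_1$ be the free boundary of $v_1$. Since $w'\ge0$ on $[0,a_1]$, the maximum of $w$ is attained at some $x_0\in[a_1,N]$. As $w'(0)=w'(N)=0$, we have $w'(x_0)=0$ and $w''(x_0)\le0$ even if $x_0$ is an end point. The equality for $v_1$ and the inequality for $v_2$ at $x_0$ give $rw(x_0)\le\sup|h_1-h_2|$. Exchanging $v_1$ and $v_2$ finishes the proof.\done

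\pf{Theorem \ref{exist}}
\emph{Step 1: a fixed point on $[0,N]$.} Put $\lambda_i=\sum_j\nu_{ij}(\mathbb R)$, $\zeta_i=\sum_j\int z\,\nu_{ij}(\dif z)$, $r_i=\delta_i+\lambda_i$ and
\[
h_i^f(x,p)=(\mu(x,i)-\zeta_i)p+\bar l(x,i)(\alpha_i-p)^++\sum_j\int f(x+z,j)\nu_{ij}(\dif z).
\]
Then $\cH v=\frac12\sigma^2v''+h^v_i(x,v')-r_iv$ in regime $i$. If each $f(\cdot,j)$ is $\beta_j$-Lipschitz, then
\begin{equation}\label{incr}
h_i^f(y,\beta_i)-h_i^f(x,\beta_i)-r_i\beta_i(y-x)\le\int_x^y\kappa_i(u)\dif u,\qquad0\le x\le y .
\end{equation}

For $N\ge1$, let $\mathcal D_N$ consist of the functions $f$ on $\mathbb R\times\cS$ such that $f(\cdot,j)$ is nondecreasing and $\beta_j$-Lipschitz, has slope $\beta_j$ on $(-\infty,0]$, and is constant on $[N,\infty)$. Under Assumption B we also require $f(\cdot,j)$ to be concave. This set is nonempty and complete for the distance $\sup|f-g|$.

For $f\in\mathcal D_N$, Lemma \ref{ode} applies to $h^f_i$, $r_i$ and $\beta_i$. We are in case (I) under Assumption B, and in case (II) under B$'$ by \eqref{incr}. Let $\mathcal Pf(\cdot,i)$ be the solution, continued with slope $\beta_i$ to the left of $0$ and as a constant to the right of $N$. Then $\mathcal P$ maps $\mathcal D_N$ into itself. By Lemma \ref{ode}(ii) it is a contraction with constant $\max_i\lambda_i/r_i<1$. Its fixed point $v_N$ has levels $a_i^N<N$ such that $v_N'=\beta_i$ on $[0,a^N_i]$, $\cH v_N\le0$ on $[0,N]$, and $\cH v_N=0$ on $[a_i^N,N]$. Under B$'$ all $a_i^N$ are zero.

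\emph{Step 2: the upper bound.} The maximum $m$ of $v_N(x,j)-\theta x$ over $\mathbb R\times\cS$ is attained at some $(x_0,i)$ with $a_i^N<x_0\le N$, because $0\le\theta<\beta_j$ for all $j$. There $v_N'=\theta$ and $v_N''\le0$. (If $x_0=N$, then $0=v_N'(N,i)\ge\theta$, so this remains true.) By maximality the integrands in the nonlocal term of $\cL v_N(x_0,i)$ are nonpositive. Hence, by \eqref{theta},
\[
0=\cH v_N(x_0,i)\le\theta\mu(x_0,i)+(\alpha_i-\theta)\bar l(x_0,i)-\delta_i(m+\theta x_0)\le K_0-\delta_im .
\]
So $m\le K_0/\underline\delta$.

\emph{Step 3: the lower bound.} Choose $i$ to minimize $v_N(0,i)$, and write $g=v_N(\cdot,i)$. We integrate the inequality $\cL v_N(x,i)\le0$ over $x\in[0,1]$ and estimate its terms. Since $0\le g'\le\bar\beta$, the integrals
\[
\int_0^1\mu g'\dif x\qquad\mbox{and}\qquad\int_0^1\sigma^2g''\dif x=\big[\sigma^2g'\big]_0^1-\int_0^1(\sigma^2)'g'\dif x
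\]
are bounded independently of $N$. For $j\ne i$, the choice of $i$ shows that the integrand of the nonlocal term is at least $-\bar\beta(1+2|z|)$. For $j=i$,
\[
\int_0^1\big[g(x+z)-g(x)-zg'(x)\big]\dif x=\int_0^z\big[(g(1+u)-g(1))-(g(u)-g(0))\big]\dif u .
\]
In absolute value the left-hand side is at most $\bar\beta|z|$, and the right-hand side is at most $\bar\beta z^2$. It follows that $\delta_i\int_0^1g\ge-K$, and so $g(0)\ge-K/\underline\delta-\bar\beta$.

Thus $v_N$ satisfies \eqref{bounds} with $M$ independent of $N$. The constant depends on $\sigma$ and $\nu_{ii}$ only through upper bounds for $\sigma(0,i)$, the Lipschitz constant of $\sigma$, and $\int(|z|\wedge z^2)\nu_{ii}(\dif z)$. It can therefore be taken to be the same in all the models $n$.

\emph{Step 4: the limit $N\to\infty$.} By \eqref{bounds}, $(\beta_i-\theta)a_i^N\le2M$. Put $F_N(x,i)=r_iv_N(x,i)-h_i^{v_N}(x,v_N'(x,i))$. If $a_i^N>0$, then $v_N''(a_i^N,i)=0$, and so $F_N(a_i^N,i)=0$. In all cases, therefore,
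\begin{equation}\label{second}
\tfrac12\sigma^2(x,i)v_N''(x,i)=F_N(x\vee a_i^N,i),\qquad0\le x\le N .
\end{equation}
Hence $v_N$, $v_N'$ and $v_N''$ are bounded on compact sets, uniformly in large $N$. Along a subsequence the $a_i^N$ converge, and $v_N\to v$ and $v_N'\to v'$ locally uniformly. The functions $v_N$ are uniformly Lipschitz and $\int(1+|z|)\nu_{ij}(\dif z)<\infty$, so $F_N$ also converges locally uniformly. By \eqref{second}, so does $v_N''$. Thus $v(\cdot,i)\in C^2[0,\infty)$, and all the asserted properties pass to the limit.\done

\pf{Lemma \ref{shape}}
If $v'(x,i)\ge\alpha_i$, concavity and \eqref{bounds} give $\alpha_ix\le v(x,i)-v(0,i)\le\theta x+2M$. So the levels are well defined and $a_i\le b_i\le2M/(\alpha_i-\theta)$. By \eqref{hjb} and continuity, $\cH v=0$ on $[a_i,\infty)$.

Suppose $a_i>0$, and let $\Gamma(x)=h_i^v(x,\beta_i)-r_i(v(a_i,i)+\beta_i(x-a_i))$. This concave function equals $\cH v(\cdot,i)$ on $[0,a_i]$ and vanishes at $a_i$. By Lemma \ref{tangent} it is positive at some $x>a_i$. Hence $\Gamma<0$ on $[0,a_i)$, which proves (ii). Moreover $\int_{a_i}^x\kappa_i>0$ by \eqref{incr}. As $\kappa_i$ is nonincreasing, $\kappa_i(a_i)>0$, and so $a_i\le\bar a_i$. This proves (i).

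For (iii), suppose that $v'(y,i)=\alpha_i$ with $a_i\le y<b_i$. Then $v(\cdot,i)$ is affine on $[y,b_i]$. The function $\Gamma$ of Lemma \ref{tangent}, with $p=\alpha_i$, vanishes on this interval. Being concave, it is nonpositive on $[y,\infty)$. That lemma gives $v'=\alpha_i$ beyond $b_i$, a contradiction. The inequality on $(b_i,\infty)$ follows from \eqref{levels} and concavity.\done

\pf{Lemma \ref{ito}}
In a regular model $(J,\xi)$ has finitely many jumps in bounded time, and $J$ has drift $-\zeta_{\xi_t}$ between them. Apply It\^o's formula to $e^{-\Lambda_t}v(X_t,\xi_t)$ with $X_{0-}=x$, and split each jump of $v(X,\xi)$ as
\[
\big[v(X_{s-}+\Delta J_s,\xi_s)-v(X_{s-},\xi_{s-})\big]+\big[v(X_s,\xi_s)-v(X_s-\Delta C_s,\xi_s)\big].
\]
Compensating the sum of the first brackets and rearranging, we find that
\[
G_t^\pi+e^{-\Lambda_t}v(X_t,\xi_t)+A_t^\pi-v(x,i)
\]
equals $\int_0^te^{-\Lambda}\sigma v'\dif W$ plus that discounted compensated sum. The integrands are bounded by $K(1+X_{s-})$ and $K(1+X_{s-}+|z|)$ respectively. Since $\E\sup_{t\le\tau}X_t<\infty$, both terms are martingales on $[0,\tau]$; for the first we use the Burkholder-Davis-Gundy inequality. This proves \eqref{id1}.

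For \eqref{id2}, take $\tau=T$ and let $T\to\infty$ along a sequence on which $\theta\E[e^{-\Lambda_T}X_T]\to0$. Then use \eqref{bounds}, dominated convergence for $G^\pi$ and monotone convergence for $A^\pi$.\done

\subsection*{A.2\ \ Proofs for Section \ref{sec4}}
We use the Skorokhod map. For a c\`adl\`ag path $U$, put
\begin{equation}\label{skor}
L_t=\sup_{s\le t}\max\{-U_s,0\},\qquad Z=U+L,\qquad L_{0-}=0 .
\end{equation}
Then $Z\ge0$, the measure $\dif L$ is carried by $\{Z=0\}$, and $U\mapsto Z$ is Lipschitz for the supremum norm on each $[0,t]$. Consider an equation $U=H+\int f(s,Z_s)\dif s+\int g(s,Z_s)\dif W_s$, where $H$ is adapted and c\`adl\`ag and the adapted coefficients $f,g$ are uniformly Lipschitz in $Z$. Its coefficients are then functional Lipschitz in $U$, so it has a unique solution \citep[Chapter V, Theorem 7]{Protter2005}.

\pf{Lemma \ref{stab}}
(i) Apply the preceding fact with $Z=X-a_\xi$ and $H=x-a_\xi+J$, after truncating the coefficients. This defines $(X,C)$ up to each time $\rho_k=\inf\{t:X_t\ge k\}$.

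Choose a nonnegative $\varphi\in C^2(\mathbb R)$ with $\varphi'=-1$ on $(-\infty,B]$ and $\varphi=0$ on $[B+1,\infty)$. Then $|\varphi(y+z)-\varphi(y)-z\varphi'(y)|\le K(|z|\wedge z^2)$. Hence $|\cL\varphi|+\bar l\,|\varphi'|\le K$ on $[0,\infty)\times\cS$, with the same $K$ in all the models $n$. Since $C$ acts only when $X_t\le B$, It\^o's formula gives
\[
0\le\E\big[e^{-\Lambda_{T\wedge\rho_k}}\varphi(X_{T\wedge\rho_k})\big]\le\varphi(x)+K/\underline\delta-\E\int_{[0,T\wedge\rho_k]}e^{-\Lambda_t}\dif C_t .
\]
The derivation of \eqref{mom} now applies, and shows that $\pr(\rho_k\le T)\to0$. So there is no explosion. Letting $k,T\to\infty$ gives admissibility and the uniform bound.

(ii) Let $Y=X-\hat X$ and $\Theta=C-\hat C$, and let
\[
\mathcal M=\int\big(\sigma_n(X,\xi)-\sigma_{\hat n}(\hat X,\xi)\big)\dif W+J^n-J^{\hat n}.
\]
Integration by parts, with $Y_{0-}=0$ and $\Delta Y=\Delta\mathcal M+\Delta\Theta$, gives
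\begin{align*}
Y_t^2={}&2\int_0^tY_s\big(\mu(X_s,\xi_s)-\mu(\hat X_s,\xi_s)\big)\dif s-2\int_0^tY_s(l_s-\hat l_s)\dif s\\
&+2\int_0^tY_{s-}\dif\mathcal M_s+[\mathcal M]_t+2\int_{[0,t]}Y_s\dif\Theta_s-\sum_{s\le t}(\Delta\Theta_s)^2 .
\end{align*}
The first integrand is at most $KY_s^2$ by \eqref{oneside}. By \eqref{refl}, $Y\dif C=(a_\xi-\hat X)\dif C\le|a-\hat a|\dif C$, and likewise $-Y\dif\hat C\le|a-\hat a|\dif\hat C$.

For the dividend term, suppose that $X_s>\hat X_s$ and $l_s<\hat l_s$. Then $\hat l_s>0$, so $\hat X_s\ge\hat b_{\xi_s}$. Also $l_s<\bar l(\hat X_s,\xi_s)\le\bar l(X_s,\xi_s)$, so $X_s\le b_{\xi_s}+\eta$. Hence $Y_s\le|b-\hat b|+\eta$ and $\hat l_s\le\max_i\bar l(B+1,i)$. By symmetry we obtain, for almost every $s$,
\[
-Y_s(l_s-\hat l_s)\le K\big(|b-\hat b|+\eta+\hat\eta\big).
\]

Let $\rho=\inf\{t:|Y_t|\ge k\}$ and $f(t)=\E\sup_{s\le t\wedge\rho}Y_s^2$. The estimates above show that $f$ is finite. Moreover, for $t\le T$,
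\begin{gather*}
\E\,[\mathcal M]_{t\wedge\rho}\le K\int_0^tf(s)\dif s+KT(\varepsilon_n+\varepsilon_{\hat n}),\\
2\,\E\sup_{u\le t\wedge\rho}\Big|\int_0^uY_{s-}\dif\mathcal M_s\Big|\le\tfrac12f(t)+K\,\E\,[\mathcal M]_{t\wedge\rho},
\end{gather*}
the latter by the Burkholder-Davis-Gundy inequality. Apply Gronwall's inequality to $f$ and let $k\to\infty$.\done

\pf{Lemma \ref{limit}}
By Lemma \ref{stab} there is an adapted c\`adl\`ag process $X$ with $\E\sup_{t\le T}|X^n_t-X_t|^2\to0$ for every $T$. Pass to a subsequence along which $X^n$, $J^n$ and $\int\sigma_n(X^n,\xi)\dif W$ converge locally uniformly, almost surely. This does not decrease the lower limit in the statement. In the same sense,
\[
C^n-D^n\to X-x-\int\mu(X,\xi)\dif s-\int\sigma(X,\xi)\dif W-J .
\]

Write $l^n=u^n\bar l(X^n,\xi)$, where $u^n=\min\{1,(X^n-b^n_\xi)^+/\eta_n\}$. The $u^n$ are bounded in the Hilbert space of progressive processes that are square integrable for $e^{-t}\dif t\otimes\pr$. By weak compactness and Mazur's lemma, there are finite convex combinations $\tilde u^n$ of $\{u^m:m\ge n\}$ converging almost everywhere to a progressive $u$ with values in $[0,1]$. A tilde will denote the same combinations of the other processes.

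Put $l=u\,\bar l(X,\xi)$. Since $\bar l$ is Lipschitz and $\E\sup_{t\le T}X_t<\infty$, we have $\int_0^T|\tilde l^n_t-l_t|\dif t\to0$ almost surely and in mean. Therefore $\tilde C^n$ converges locally uniformly, almost surely, to an adapted, nondecreasing c\`adl\`ag process $C$. The triple $(X,C,l)$ satisfies \eqref{sde}. A c\`adl\`ag function $g$ on $[0,T]$ is a uniform limit of step functions, so
\begin{equation}\label{conv}
\int_{[0,T]}g\,\dif\tilde C^n\to\int_{[0,T]}g\,\dif C .
\end{equation}

We check the type of $\pi=(C,l)$. Clearly $X\ge a_\xi$. For $\epsilon>0$ take $g=(X-a_\xi-\epsilon)^+$. On almost every path, $\int_{[0,T]}g\,\dif C^n=0$ for all large $n$. So $\int_{[0,T]}g\,\dif C=0$ by \eqref{conv}, and \eqref{refl} follows. Where $X<b_\xi$ we have $u^n=0$ for large $n$, and where $X>b_\xi$ we have $u^n=1$ for large $n$. So $l$ has the required form.

Finally, use \eqref{conv} with $g=e^{-\Lambda}\beta_\xi$. Fatou's lemma and Lemma \ref{stab}(i) show that $\pi$ is admissible and that
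\[
\E[G_T^\pi]\ge\limsup_n\E[\tilde G^n_T]\ge\liminf_n\E[G_T^{\pi_n}].
\]
\done

\pf{Corollary \ref{piab}}
Lemma \ref{limit}, with constant levels and $\eta_n=1/n$, gives a strategy of type $(a,b)$. By Lemma \ref{stab}(ii) all such strategies have the same surplus, and hence the same $C-D$.

Take one of them. The process $c_t=\limsup_{k}k(C_t-C_{(t-1/k)^+})$ is a progressive density of the absolutely continuous part of $C$. Replace $l$ by $l-l\wedge c$ and $C$ by $C-\int(l\wedge c)\dif t$. This leaves $X$ unchanged and makes the two measures mutually singular. It preserves the type, because $c=0$ almost everywhere on $\{X>a_\xi\}$. It does not lower the return, because $\alpha_i\le\beta_i$. The resulting pair is the Jordan decomposition of $C-D$, which is unique.

The occupation times formula gives $\int_0^\infty I\{X_t=b_i\}\sigma^2(X_t,\xi_t)\dif t=0$ for each $i$. If $\sigma(b_i,i)>0$ for all $i$, then $X_t\neq b_{\xi_t}$ for almost every $t$. So $X$ determines $D$, and therefore $C$.\done

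\pf{Theorem \ref{main}}
Let $v_n$ be the solution from Theorem \ref{exist} in model $n$, and let $(a^n,b^n)$ be its levels \eqref{levels}. The $v_n$ are uniformly Lipschitz and satisfy \eqref{bounds} with a common $M$. The levels are bounded by Lemma \ref{shape}(i). Choose a subsequence along which $v_n\to v$ locally uniformly and $(a^n,b^n)\to(a,b)$. This choice does not involve the initial state.

The limit $v(\cdot,i)$ is nondecreasing and concave. Also $a_i\le\bar a_i$, since $\kappa_i$ is the same in every model. By passage to the limit, $a_i$ and $b_i$ maximize $v(x,i)-\beta_ix$ and $v(x,i)-\alpha_ix$ respectively. It remains to show that $V\le v\le R_{\pi^{a,b}}$. Fix $(x,i)$.

\emph{Step 1: $v\le R_{\pi^{a,b}}$.} Since $v_n'(b^n_j,j)=\alpha_j$, we can choose $\eta_n\in(0,1/n]$ so that
\[
\bar l(y,j)\big(\alpha_j-v_n'(y,j)\big)\le1/n\qquad\mbox{for $b^n_j\le y\le b_j^n+\eta_n$ and $j\in\cS$}.
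\]
Let $\pi_n=\pi_n(a^n,b^n,\eta_n)$, and consider its loss \eqref{loss} relative to $v_n$ in model $n$. The term $\cH v_n$ vanishes because $X^n\ge a^n_\xi$. The injection terms vanish because $v_n'(\cdot,j)=\beta_j$ on $(-\infty,a^n_j]$. The square bracket is at most $1/n$. By \eqref{id1} and \eqref{bounds},
\[
v_n(x,i)\le\E\big[G_T^{\pi_n}+e^{-\Lambda_T}(\theta X^n_T+M)\big]+\frac1{n\underline\delta}.
\]
Lemma \ref{limit} provides a strategy $\pi$ of type $(a,b)$ such that
\[
v(x,i)\le\E\big[G_T^\pi+e^{-\Lambda_T}(\theta X_T+M)\big]\qquad\mbox{for all }T .
\]
Lemma \ref{moments} and Corollary \ref{piab} now give $v(x,i)\le R_\pi(x,i)\le R_{\pi^{a,b}}(x,i)$.

\emph{Step 2: $V\le v$.} Let $\pi=(C,l)\in\Pi$ have surplus $X$. We reproduce its dividends in model $n$ at a small extra cost. Fix $k$, and let $\tau=k\wedge\inf\{t:X_t\ge k\}$. With $Z$ and $L$ defined from $U$ by \eqref{skor}, solve
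\begin{align*}
U_t={}&\int_0^{t\wedge\tau}\big(\mu(X_s+(Z_s\wedge1),\xi_s)-\mu(X_s,\xi_s)\big)\dif s\\
&+\int_0^{t\wedge\tau}\big(\sigma_n(X_s+Z_s,\xi_s)-\sigma(X_s,\xi_s)\big)\dif W_s+(J^n-J)_{t\wedge\tau}.
\end{align*}
Since $X<k$ before $\tau$, the coefficients are Lipschitz in $Z$ with a constant that depends on $k$ but not on $n$. Both $L_t$ and $Z_t/2$ are at most $\sup_{s\le t}|U_s|$. The inequalities of Doob and Gronwall therefore give
\begin{equation}\label{small}
\E\Big[\sup_{t\le\tau}Z_t^2+L_\tau^2\Big]\le K_k\,\varepsilon_n .
\end{equation}

Let $\tau_n=\tau\wedge\inf\{t:Z_t\ge1\}$. On $[0,\tau_n]$ the process $X+Z$ is the surplus in model $n$ under $(C+L,l)$. The bound on the dividend rate is respected, because $Z\ge0$ and $\bar l$ is nondecreasing. By \eqref{id1} and \eqref{bounds},
\[
v_n(x,i)\ge\E\big[G^\pi_{\tau_n}-\bar\beta L_\tau-Me^{-\Lambda_{\tau_n}}\big].
\]
By \eqref{small}, $\E L_\tau\to0$ and $\pr(\tau_n\ne\tau)\to0$. Dominated convergence gives $v(x,i)\ge\E[G^\pi_\tau-Me^{-\Lambda_\tau}]$. As $k\to\infty$ we have $\tau\to\infty$, and so $v(x,i)\ge R_\pi(x,i)$.\done

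\pf{Theorem \ref{regular}}
(i) A strategy of type $(a,b)$ exists by Corollary \ref{piab}. Its loss \eqref{loss} is zero by \eqref{levels} and Lemma \ref{shape}. So \eqref{id2} shows that $V=v$, and that $\pi\in\Pi$ is optimal if and only if $A_\infty^\pi=0$ almost surely.

Suppose $A^\pi_\infty=0$. By Lemma \ref{shape}(ii), $X_t\ge a_{\xi_t}$ for almost every $t$, and hence for every $t$ by right continuity. Since $v'(\cdot,j)<\beta_j$ on $(a_j,\infty)$, the injection terms show that $\dif C$ does not charge $\{X>a_\xi\}$. By Lemma \ref{shape}(iii), the square bracket vanishes only if $l=0$ below $b_\xi$ and $l=\bar l(X,\xi)$ above $b_\xi$. Thus $\pi$ is of type $(a,b)$, and $\pi=\pi^{a,b}$ by Corollary \ref{piab}.

(ii) The left-hand side of \eqref{crit} equals $\cH v(0,i)-\frac12\sigma^2(0,i)v''(0,i)$. If $a_i=0$, then $\cH v(0,i)=0$ and $v''(0,i)\le0$, so it is nonnegative. If $a_i>0$, then $\cH v(0,i)<0$ and $v''(0,i)=0$, so it is negative.\done

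\pf{Theorem \ref{sharp}}
The model is regular. It satisfies Assumption B in part (i) and Assumption B$'$ in part (ii). Let $v$ be given by Theorem \ref{exist}, and write $v_j=v(\cdot,j)$ and $r=\delta+q$. In part (ii) we have
\begin{equation}\label{eqall}
\cH v=0\quad\mbox{on }[0,\infty)\times\{1,2\}.
\end{equation}
In part (i) we have $a_2\le\bar a_2=0$, so \eqref{eqall} holds whenever $a_1=0$. Fix $N>0$. In Steps 1 and 2 we assume \eqref{eqall} and show that a rescaling of $v_1$ approaches $\mu_1$ on $(0,N)$.

\emph{Step 1: the choice of $\sigma_2$.} Put $g=\frac12\sigma_2^2v_2''=rv_2-qv_1-\bar l(\alpha-v_2')^+$. Since $0\le v_j'\le\beta$,
\[
|g(x)-g(0)|\le K_q(1+x),\qquad\Big|\int_0^{\sigma_2}g(x)\dif x\Big|\le\tfrac12\beta\sigma_2^2,
\]
where $K_q$ is independent of $\sigma_2$ and $\alpha$. For $\sigma_2\ge1$ it follows that $|g|\le K_q\sigma_2$ on $[0,\sigma_2]$, and so $|v_2''|\le K_q/\sigma_2$ there. Recall that $v_2'(0)=\beta$. We can therefore fix $\sigma_2=\sigma_2(q)$ so large that, for every $\alpha$, the function
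\[
\omega(x)=\frac q\beta\big(v_2(x)-v_2(0)-\beta x\big)
\]
satisfies $|\omega|\le1/r$ on $[0,N]$.

\emph{Step 2: the limit $q\to\infty$.} Define
\[
\psi(x)=\frac{rv_1(x)-qv_2(0)}\beta-qx,\qquad\gamma=\frac{r\alpha}\beta-q\le\delta .
\]
Then
\begin{equation}\label{psi}
-q\le\psi'\le\delta,\qquad v_1'-\alpha=\frac\beta r(\psi'-\gamma),
\end{equation}
and the equation in regime 1 becomes
\[
\psi-\mu_1=\frac1r\Big[\tfrac12\sigma_1^2\psi''+\mu_1(\psi'-\delta)+\bar l(\gamma-\psi')^+\Big]+\omega .
\]
As $(\gamma-\psi')^+\le\delta+|\psi'|$, there is a $K$ independent of $q$ and $\alpha$ such that
\begin{equation}\label{pert}
\Big|\psi-\mu_1-\frac{\sigma_1^2}{2r}\psi''\Big|\le\frac Kr\big(1+|\psi'|\big)\quad\mbox{on }[0,N].
\end{equation}
Let $r\ge1$. By \eqref{psi} and the mean value theorem, $|\psi''|\le r/N$ at some point of $[0,N]$. At that point $|\psi|\le K$ by \eqref{pert}. Hence $|\psi|\le K+rN$ on $[0,N]$.

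Given $\epsilon>0$, choose $\phi\in C^2[0,N]$ with $|\phi-\mu_1|\le\epsilon$. Put $\lambda=r^{1/3}$ and
\[
\chi(x)=r^2\big(e^{-\lambda x}+e^{-\lambda(N-x)}\big).
\]
For large $r$, both functions $\pm(\psi-\phi)-\chi$ are negative at $0$ and at $N$. Suppose that one of them has a maximum greater than $2\epsilon$. The maximum point is interior, and there $|\psi'|\le|\phi'|+\lambda\chi$ and $\pm\psi''\le|\phi''|+\lambda^2\chi$. By \eqref{pert},
\[
\epsilon+\chi<\pm(\psi-\mu_1)\le K_\epsilon\big(r^{-1}+r^{-1/3}\chi\big)
\]
at that point, which is false for large $r$. Hence $|\psi-\mu_1|\le3\epsilon+\chi$ on $[0,N]$ for large $r$. Since $\chi\to0$ on $(0,N)$, we have proved that
\begin{equation}\label{asym}
\psi(x)\to\mu_1(x)\quad\mbox{as $q\to\infty$, for each $x\in(0,N)$},
\end{equation}
uniformly over those $\alpha$ for which \eqref{eqall} holds.

\emph{Step 3: proof of (i).} There are $0<x_1<x_2$ with $\mu_1(x_2)-\mu_1(x_1)>\delta(x_2-x_1)$. Take $N>x_2$ and $q$ large. If $a_1=0$ for some $\alpha$, then \eqref{asym} gives the same inequality for $\psi$. This contradicts $\psi'\le\delta$.

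\emph{Step 4: proof of (ii).} Since $\mu_1$ is continuous and not concave, there are $0<x_1<x_2<x_3$ and a slope $\gamma_0$ such that
\[
\mu_1(x_2)-\gamma_0x_2<\mu_1(x_1)-\gamma_0x_1=\mu_1(x_3)-\gamma_0x_3 .
\]
The mean slope of $\mu_1$ on $[x_2,x_3]$ exceeds $\gamma_0$, so $\gamma_0<\delta$. Take $N>x_3$ and $\alpha=\beta(q+\gamma_0)/r$. Then $\gamma=\gamma_0$, and $0<\alpha<\beta$ for large $q$. By \eqref{asym}, for large $q$ the function $\psi(x)-\gamma x$ is smaller at $x_2$ than at $x_1$ and at $x_3$. By \eqref{psi} there are $0<y_1<y_2$ with
\begin{equation}\label{wrong}
v_1'(y_1)<\alpha<v_1'(y_2).
\end{equation}

Next we show that $V=v$. For $\eta>0$, apply Lemma \ref{stab}(i) with $a=0$ and $u=\min\{1,(\alpha-v')^+/\eta\}$. By \eqref{eqall}, the loss of this strategy is at most $\bar l\eta/\delta$. So \eqref{id2} gives $V=v$, and every optimal strategy has $A_\infty^\pi=0$.

Suppose that $\pi^{a,b}$ is optimal from both $(y_1,1)$ and $(y_2,1)$. From $(y_1,1)$ it makes no initial injection, since $v_1'(y_1)<\beta$. By right continuity, $(X,\xi)$ stays close to $(y_1,1)$ for a positive time. During that time \eqref{wrong} and $A_\infty^\pi=0$ force $l=\bar l$. Hence $a_1\le b_1\le y_1<y_2$. From $(y_2,1)$ the strategy then makes no initial injection, and pays at rate $\bar l$ for a positive time during which $v_1'(X_t)>\alpha$. Its loss is strictly positive, which is a contradiction.\done

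\end{document}
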